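# Fully Smoothed TV Models with a Steep Data Term: Optimal Removal of Quantization Noise from Piecewise Curved Images

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how well a real-valued image $U$ can be recovered from its rounded, undithered pixel values, and whether fully smoothed TV functionals reach this limit. Where $U$ is $\mathcal C^2$ with bounded gradient and small curvature, the answer depends on how well $\nabla U$ is approximated by rational vectors. We bound the error of the minimizer at each pixel in these terms, provided that the data term is steep near $\pm\frac12$, as is a tuned $\ell_p$ term with large $p$. Away from edges, and for half of all brightness offsets, a lower bound valid for every method matches this bound up to a logarithm.

For $N\times N$ images $U(x)=Nu(x/N)$, where $u$ is piecewise $\mathcal C^2$ with $\mathcal C^1$ edges and nonvanishing Hessian determinant, the mean square error of the minimizer is $O(\ln N/N)$. In the worst case over small-curvature perturbations of any such $u$, no method has a better order. On the same class, linear methods have error at least of order $N^{-2/3}$. For a fixed regularizer, smoothed $\ell_1$ and $\ell_2$ data terms have error at least of order $N^{-3/4}$, however they are tuned.

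**Keywords** Smoothed TV model · Quantization noise · Minimax rate · Diophantine approximation · Histogram specification

## 1 Introduction

In [13] Nikolova, Wen and Chan used smoothed $\ell_1$-TV functionals to order the pixels of a digital image $f$. Their idea was that the minimizer $\hat u$ undoes part of the rounding, so that its ordering resembles that of the unknown real-valued image $U$. Baus, Nikolova and Steidl [1] enlarged the class of functionals and showed how to obtain $\|\hat u-f\|_\infty\le\frac12$. They left open which data and regularization terms suit a given application, and they proposed to study quantization noise reduction. Their estimates compare $\hat u$ with $f$. Here we compare $\hat u$ with $U$.

Smoothing inside the quantization intervals is an established practical technique [8, 14, 18]. The gain of such consistent reconstruction over linear reconstruction has been analyzed for oversampled bandlimited signals [17] and for finite-dimensional signals under independent uniform noise [15, 16]. Related rates hold in regression with independent one-sided errors [7]. For images, error bounds are known if rounding is replaced by Sigma-Delta quantization [11]. These results do not cover a plainly rounded smooth image. Its rounding errors are deterministic, and they form nearly periodic patterns wherever the gradient is close to a rational vector.

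We show that these patterns determine what can be recovered. If $U$ has curvature at most $\kappa$ around a pixel $x$ and $a=\nabla U(x)$, the relevant quantity is

$$\omega_\kappa(a):=\max_{k\in\mathbb N}\ \min\Big\{\frac1k,\ \frac{\kappa}{\langle ka\rangle^2}\Big\},\qquad \langle z\rangle:=\operatorname{dist}(z,\mathbb Z^2). \tag{1}$$

For a steep data term and bounded gradient, the error of $\hat u$ away from edges is $O(\omega_\kappa\ln(2/\omega_\kappa))$. Conversely, for half of all brightness offsets, $f$ leaves an uncertainty of order $\omega_\kappa$. For the piecewise curved images of Sect. 4, where the number of gray levels is proportional to $N$, we obtain the rates in Table 1. The first row has no logarithmic gap.

**Table 1** Worst-case mean square error, in squared gray levels, on the class $\mathcal U$ of Sect. 4. The regularizing function $\varphi$ is fixed

| Method | Error |
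|---|---|
| Best of all methods, attained by a steep data term | of exact order $\ln N/N$ |
| Any linear method | $\ge cN^{-2/3}$ |
| Smoothed $\ell_1$ or $\ell_2$ data term, any tuning | $\ge cN^{-3/4}$ |
| The same, tuned as in [1] for $\Vert\hat u-f\Vert_\infty\le\frac12$ | $\ge c$ |

Several ideas come from elsewhere. Rational slopes govern the uncertainty of digitized straight lines [3], and Güntürk [5] applied exponential sums to quantization errors. We view the quantization intervals as many small obstacles, in the spirit of Cioranescu and Murat [2]; equidistribution was used for obstacle problems in [10]. The energy estimates are of De Giorgi type, see [9]. To our knowledge, the pointwise bounds and the rate $\ln N/N$ are new.

Section 2 fixes the model. The pointwise error is treated in Sect. 3 and the mean square error in Sect. 4. Section 5 deals with linear methods and other data terms, and Sect. 6 lists open questions.

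## 2 The Fully Smoothed TV Model

Let $\mathbb I:=\{1,\dots,N\}^2$ and $U:[1,N]^2\to\mathbb R$. The *digital version* of $U$ is $f[x]:=\lfloor U(x)+\frac12\rfloor$, $x\in\mathbb I$. There is no clipping. The upper bounds use only that $f$ is integer-valued and $|f-U|\le\frac12$. Norms $\|\cdot\|_p$ are taken over $\mathbb I$.

Let $\mathcal D=\{(1,0),(0,1)\}$ for the neighborhood $\mathcal N4$, and add $(1,\pm1)$ for $\mathcal N8$. Write $x\sim y$ if $x,y\in\mathbb I$ and $x-y\in\pm\mathcal D$. Put $\gamma_{xy}:=1/|x-y|$ and $\eta:=2\sum_{\nu\in\mathcal D}1/|\nu|$. As in [1], we consider

$$J(v,f):=\sum_{x\in\mathbb I}\psi(v[x]-f[x])+\beta\sum_{\{x,y\}:\,x\sim y}\varphi\big(\gamma_{xy}(v[x]-v[y])\big),\qquad\beta>0 .$$

Throughout the paper we assume:

**H$^\psi$** $\psi$ is even and $\mathcal C^1$, and $\psi'$ is strictly increasing.

**H$^\varphi$** $\varphi$ is even and $\mathcal C^2$, $|\varphi'|\le1$, and $\varphi''$ is positive and bounded.

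Both hold for the three smoothed absolute values of [1],

$$\sqrt{t^2+\alpha},\qquad |t|-\alpha\ln(1+|t|/\alpha),\qquad \alpha\ln\cosh(t/\alpha). \tag{2}$$

The functional is strictly convex and coercive. Its minimizer $\hat u$ satisfies

$$\psi'(\hat u[x]-f[x])=-\beta\,h(\hat u)[x],\qquad h(v)[x]:=\sum_{y\sim x}\gamma_{xy}\varphi'\big(\gamma_{xy}(v[x]-v[y])\big). \tag{3}$$

For $0<\kappa\le\frac14$ we call the data term *steep* if

**H$_\kappa$** $\quad\beta\eta\le\psi'(\frac12)\quad$ and $\quad\psi'(\frac12-\sqrt\kappa)\le\beta\eta\kappa$.

This condition becomes weaker as $\kappa$ grows. The family

$$\psi(t)=\frac{|t|^{\alpha_1+1}}{\alpha_1+1},\qquad \beta=\frac{2^{-\alpha_1}}{\eta},\qquad \alpha_1\ge\tfrac12\sqrt N\ln N \tag{4}$$

satisfies H$_{1/N}$, because $(1-2/\sqrt N)^{\alpha_1}\le1/N$. This is the $\ell_p$ term of [1, Eq. (2)] with the tuning of [1] for the bound $\frac12$. The choice (4) needs no information on the image apart from its size.

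We write $e:=\hat u-U$ for the error.

**Lemma 1** *Under* H$_\kappa$ *we have $\|\hat u-f\|_\infty\le\frac12$ and $\|e\|_\infty\le1$. If $e[x]\ge\sqrt\kappa$, then $h(\hat u)[x]\le\eta\kappa$.*

*Proof* As in [1, Theorem 1], $|h|\le\eta$ and (3) give $|\psi'(\hat u-f)|\le\psi'(\frac12)$. This proves the two norm bounds. If $e[x]\ge\sqrt\kappa$, then $\hat u[x]-f[x]\ge\sqrt\kappa-\frac12$, so $\beta h(\hat u)[x]\le\psi'(\frac12-\sqrt\kappa)\le\beta\eta\kappa$. □

*Remark 1* The data term enters the upper bounds only through Lemma 1. The lemma also holds for any minimizer of the regularization term subject to $\|v-f\|_\infty\le\frac12$, since $h\le0$ wherever the lower constraint is inactive. Our upper bounds therefore cover this constrained model too.

## 3 Bounds for the Pointwise Error

Let $Q_R(x):=\{y\in\mathbb R^2:|y-x|_\infty\le R\}$. Sums and maxima over such squares run over their integer points. We call $U$ *$(\kappa,G)$-smooth* on a square if the square lies in $[1,N]^2$ and $U$ is $\mathcal C^2$ there with $|\nabla U|\le G$ and $\|\nabla^2U\|\le\kappa$. In this section, $c$ and $C$ are positive constants which depend at most on $\varphi$ and $G$ and may change from line to line.

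For $a\in\mathbb R^2$ and $0<t\le1$ set

$$S(a,t):=\sum_{1\le k\le1/t}\langle ka\rangle^{-2}\in(0,\infty],\qquad \delta(a,t):=\min_{1\le k\le1/t}\langle ka\rangle .$$

Then

$$1/t\le S(a,t)\le C\,\delta(a,t)^{-2}\ln(2/t). \tag{5}$$

The left inequality follows from $\langle\cdot\rangle^2\le\frac12$. For the right one, the points $ka$, $0\le k\le 1/t$, are $\delta$-separated modulo $\mathbb Z^2$. By comparison of areas, the $j$-th smallest of the numbers $\langle ka\rangle$, $k\ge1$, is at least $\delta\sqrt j/3$.

The error is small from above at pixels where $U$ lies just below a rounding threshold. The next lemma is a Poincaré inequality for functions vanishing on such a set. For $g:\mathbb Z^2\to\mathbb R$ let $\nabla_1g,\nabla_2g$ be the forward differences, and let $E(g):=\sum_y\big(|\nabla_1g(y)|^2+|\nabla_2g(y)|^2\big)$.

**Lemma 2** *Let $a\in\mathbb R^2$, $b\in\mathbb R$, $0<t<\frac12$ and $\rho^2\ge S:=S(a,t)$. Let $g\ge0$ be supported in $Q_\rho(y_0)$, and let $g(y)=0$ whenever $a\cdot y+b\in[0,2t]+\mathbb Z$. Then*

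$$\sum_y g(y)\le C\rho\sqrt{S\,E(g)} .$$

*Proof* Put $K:=\lfloor1/t\rfloor$ and $\hat g(\xi):=\sum_yg(y)\exp(2\pi i\,\xi\cdot y)$. We use two classical results.

- *Selberg's minorant* [12, Chap. 1]. For an interval $I\subset\mathbb R/\mathbb Z$ there is a real trigonometric polynomial $\Pi\le1_I$ of degree at most $K$ whose Fourier coefficients differ from those of $1_I$ by at most $1/(K+1)$.
- *The large sieve* [6]. If $\rho\ge1$, $\langle\xi_k-\xi_l\rangle\ge1/\rho$ for $k\ne l$, and $w$ is supported in a square of side $4\rho$, then $\sum_k|\hat w(\xi_k)|^2\le C\rho^2\sum_y|w(y)|^2$.

For $I=[0,2t]$, the mean of $\Pi$ is at least $t$ and its other coefficients have modulus at most $3t$. By assumption $\sum_yg(y)\Pi(a\cdot y+b)\le0$. Hence

$$\sum_y g(y)\le6\sum_{k=1}^K|\hat g(ka)|\le6\sqrt S\,\Big(\sum_{k=1}^K\langle ka\rangle^2|\hat g(ka)|^2\Big)^{1/2}.$$

We have $16\langle\xi\rangle^2|\hat g(\xi)|^2\le|\widehat{\nabla_1g}(\xi)|^2+|\widehat{\nabla_2g}(\xi)|^2$. Moreover $\langle ka-la\rangle\ge S^{-1/2}\ge1/\rho$ for $1\le l<k\le K$. The large sieve, applied to $\nabla_1g$ and $\nabla_2g$, finishes the proof. □

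For a pixel $y_0$ and $R\in\mathbb N$ we use the cutoff

$$\theta[y]:=\min\{1,(2-|y-y_0|_\infty/R)_+\} \tag{6}$$

and the identity

$$\big((\theta v)[y]-(\theta v)[z]\big)^2=(v[y]-v[z])\big((\theta^2v)[y]-(\theta^2v)[z]\big)+v[y]v[z](\theta[y]-\theta[z])^2. \tag{7}$$

**Lemma 3** *Assume* H$_\kappa$*, and let $U$ be $(\kappa,G)$-smooth on $Q_{2R}(y_0)$. For $s\ge\sqrt\kappa$ put $v:=(e-s)_+$, $M:=\max_{Q_{2R}(y_0)}v$ and $g:=\theta v$, extended by zero. Then*

$$E(g)\le C(M+\kappa R^2)^2,\qquad v[y_0]\le C\kappa R^2+C\Big(R^{-2}E(g)\sum_yg(y)\Big)^{1/3}. \tag{8}$$

*Proof* By Lemma 1, the weighted differences of $U$ and $\hat u$ between neighbors in $Q_{2R}(y_0)$ lie in $[-G-2,G+2]$. On this interval $c\le\varphi''\le C$. Let $\partial_\nu^2w[y]:=w[y+\nu]-2w[y]+w[y-\nu]$. At inner pixels of the square, the mean value theorem gives

$$h(w)[y]=-\sum_{\nu\in\mathcal D}A^w_\nu[y]\,\partial^2_\nu w[y]\qquad\text{for }w=U,\ \hat u, \tag{9}$$

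$$h(\hat u)[y]-h(U)[y]=\sum_{z\sim y}\sigma_{yz}(e[y]-e[z]), \tag{10}$$

with $A^w_\nu[y]\in[c,C]$ and $\sigma_{yz}=\sigma_{zy}\in[c,C]$. Since $|\partial_\nu^2U|\le\kappa|\nu|^2$, we get $|h(U)|\le C\kappa$.

If $v[y]>0$, then $v[y]-v[z]\le e[y]-e[z]$. So Lemma 1 and (10) yield

$$\sum_{z\sim y}\sigma_{yz}(v[y]-v[z])\le C\kappa .$$

Multiply by $(\theta^2v)[y]$, sum over $y$ and use (7). This gives $E(g)\le C\kappa R^2M+CM^2$, which proves the first estimate.

For the second one, let $W[y]:=e[y]+A\kappa|y-y_0|^2$ with $A\ge1$. Suppose that $y\in Q_R(y_0)$, $e[y]\ge\sqrt\kappa$ and $W[y]\ge W[z]$ for all $z\sim y$. Then $\partial_\nu^2\hat u[y]\le(1-2A)\kappa|\nu|^2$ for all $\nu$, and (9) gives $h(\hat u)[y]\ge c(2A-1)\kappa$. We fix $A$ so large that this contradicts Lemma 1. Thus every $y\in Q_R(y_0)$ with $e[y]\ge\sqrt\kappa$ has a neighbor at which $W$ is strictly larger.

We may assume $m:=v[y_0]-2A\kappa R^2>0$. Every $y\in Q_R(y_0)$ with $W[y]\ge W[y_0]$ has $e[y]\ge s+m$. Starting at $y_0$ and following increasing values of $W$, we obtain a path to the boundary of $Q_R(y_0)$ on which $g\ge m$. It meets at least $R$ rows or at least $R$ columns, say rows.

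On such a row $L$, summing the increments of $g^{3/2}$ and using the Cauchy–Schwarz inequality gives

$$m^{3/2}\le C\Big(\sum_Lg\Big)^{1/2}\Big(\sum_L|\nabla_1g|^2\Big)^{1/2}.$$

Summation over these rows yields $Rm^{3/2}\le C(\sum g)^{1/2}E(g)^{1/2}$. □

We can now bound the error. Nothing is assumed about $U$ outside the square in the statement.

**Theorem 1** *There is $C_0=C_0(\varphi,G)\ge2$ with the following property. Assume* H$_\kappa$*. Let $x\in\mathbb I$, let $U$ be $(\kappa,G)$-smooth on $Q_d(x)$, and put $a:=\nabla U(x)$. If $t\in(0,1]$ satisfies*

$$S(a,t)\le t/\kappa\qquad\text{and}\qquad d\ge C_0\sqrt{S(a,t)}\,\ln(2/t), \tag{11}$$

*then $|\hat u[x]-U(x)|\le C_0t$.*

*Proof* By Lemma 1 we may assume $t<\frac12$. Write $S=S(a,t)$. From (5) and (11) we get $t\ge\sqrt\kappa$. Let

$$R:=\lceil\Lambda\sqrt S\rceil,\qquad j_*:=\lceil\log_2(1/t)\rceil,$$

where $\Lambda=\Lambda(\varphi,G)\ge1$ is chosen below. Then $\kappa R^2\le4\Lambda^2t$, and $2Rj_*\le d$ if $C_0\ge6\Lambda$. For $0\le j\le j_*$ put $M_j:=\max_{Q_{2Rj}(x)}e_+$.

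Fix $j<j_*$ and a pixel $y_0\in Q_{2Rj}(x)$. On $Q_{2R}(y_0)$, the function $U$ differs from $P(y):=U(x)+a\cdot(y-x)$ by at most $\varepsilon_j:=4\kappa R^2(j+1)^2$. Let $y$ be a pixel of this square with

$$P(y)+\tfrac12+\varepsilon_j+3t\in[0,2t]+\mathbb Z. \tag{12}$$

Then $m-2\varepsilon_j-3t\le U(y)+\frac12<m$ for some integer $m$. Hence $f[y]\le m-1$, and Lemma 1 gives $\hat u[y]\le m-\frac12$. It follows that

$$e[y]\le s_j:=2\varepsilon_j+3t .$$

Thus $g:=\theta\,(e-s_j)_+$ vanishes at all integer points satisfying (12). Lemma 2 with $\rho=2R$ gives $\sum g\le C\Lambda^{-1}R^2E(g)^{1/2}$. Inserting this into (8), we find

$$e[y_0]\le s_j+C\kappa R^2+C\Lambda^{-1/3}(M_{j+1}+\kappa R^2),$$

where $C$ does not depend on $\Lambda$. Choose $\Lambda$ so that $C\Lambda^{-1/3}\le\frac12$. Then

$$M_j\le\tfrac12M_{j+1}+C(j+1)^2t,\qquad0\le j<j_* .$$

Since $M_{j_*}\le1$, we obtain $e[x]\le M_0\le2^{-j_*}+Ct\le C_0t$. The same argument for $(-U,-f,-\hat u)$ bounds $-e[x]$. □

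**Corollary 1** *Assume* H$_\kappa$*, and let $U$ be $(\kappa,G)$-smooth on $Q_d(x)$ with $d\ge C\kappa^{-1/2}$. Then, with $\omega:=\omega_\kappa(\nabla U(x))$,*

$$|\hat u[x]-U(x)|\le C\,\omega\ln(2/\omega).$$

*Proof* Let $a:=\nabla U(x)$ and $t:=A\omega\ln(2/\omega)$ with $A\ge2$. We may assume $t\le1$. For $k\le1/t$ we have $1/k>\omega$, so (1) forces $\langle ka\rangle^{-2}\le\omega/\kappa$. By (5), $S(a,t)\le t/\kappa$ if $A$ is a large constant. The second condition in (11) holds because $\sqrt t\ln(2/t)$ is bounded. □

The next theorem shows that an uncertainty of order $\omega_\kappa$ is inherent in the data.

**Theorem 2** *Let $X\subset\mathbb I$. For each $x\in X$, let $U$ be $(\kappa,G)$-smooth on $Q_{\kappa^{-1/2}}(x)$, and put $\omega_x:=\omega_\kappa(\nabla U(x))$. For every offset $\zeta\in[0,1)$ there is $W_\zeta\in\mathcal C^\infty(\mathbb R^2)$ with $|\nabla W_\zeta|\le\sqrt\kappa$ and $\|\nabla^2W_\zeta\|\le\kappa$ such that:*

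(i) *all images $U+\zeta+\lambda W_\zeta$, $|\lambda|\le1$, have the same digital version;*

(ii) $\int_0^1\|W_\zeta\|_2^2\,d\zeta\ge c\sum_{x\in X}\omega_x^2$;

(iii) *if $X=\{x\}$, then $W_\zeta(x)\ge c\,\omega_x$ for a set of offsets of measure $\frac12$.*

*Proof* For $x\in X$ let $k$ attain the maximum in (1) for $a=\nabla U(x)$. Let $p\in\mathbb Z^2$ be nearest to $ka$, and set $R_x:=\frac1{16}\sqrt{\omega_x/\kappa}$. We have $k\omega_x\le1$ and $\langle ka\rangle\le\sqrt{\kappa/\omega_x}$. So each pixel $y$ with $|y-x|\le R_x$ satisfies

$$|kU(y)-kU(x)-p\cdot(y-x)|\le\langle ka\rangle R_x+\tfrac12k\kappa R_x^2<\tfrac18 .$$

Call $x$ *free* for $\zeta$ if $k(U(x)+\zeta+\frac12)$ has distance at least $\frac14$ from $\mathbb Z$. This holds for a set of offsets of measure $\frac12$. Since $p\cdot(y-x)$ is an integer, for free $x$ and all these pixels $y$ we get

$$\operatorname{dist}\big(U(y)+\zeta+\tfrac12,\mathbb Z\big)>\frac1{8k}\ge\frac{\omega_x}8 . \tag{13}$$

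Fix a smooth function $B$ with $0\le B\le1$ which is supported in the open unit disc and equals one for $|y|\le\frac12$. For a small absolute constant $c_1\le\frac18$, the bump $c_1\omega_xB((y-x)/R_x)$ has gradient at most $\sqrt\kappa$ and Hessian at most $\kappa$.

Go through the free pixels in order of decreasing $R_x$, and keep a pixel if its disc of radius $R_x$ misses all discs kept before. Let $W_\zeta$ be the sum of the bumps of the kept pixels. Then (13) gives (i), and (iii) is clear.

Each free $x$ lies within distance $2R_z$ of a kept pixel $z$ with $\omega_z\ge\omega_x$. The disc of radius $2R_z$ around $z$ has at most $C$ times as many pixels as that of radius $R_z/2$. Therefore $\sum_{x\text{ free}}\omega_x^2\le C\|W_\zeta\|_2^2$. Integration over $\zeta$ proves (ii). □

Two comments help to read these bounds.

- For $k=1$ and $a$ near zero, (1) describes the familiar banding of flat regions. A similar loss of information, of size $1/k$, occurs near slopes $p/k$ with small denominator $k$.
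- The parameters (4) are the same at all pixels. The minimizer adapts by itself to the local value of $\omega_\kappa$.

## 4 Bounds for the Mean Square Error

We first estimate how many slopes violate the first condition in (11). Using (5) here would lose a logarithm. We use instead a variance computation of the kind common in metric Diophantine approximation, see [4].

**Lemma 4** *There are absolute constants $C_1,C$ such that for $0<t\le1$, $s\ge2$ and $s\ge C_1t^{-1}\ln s$, the set $\{a\in[0,1]^2:S(a,t)>s\}$ has measure at most $C/(ts)$.*

*Proof* Let $a$ be uniformly distributed, $K:=\lfloor1/t\rfloor$ and $n_r:=\#\{1\le k\le K:\langle ka\rangle\le r\}$. Fix a Schwartz function $F\ge0$ with $F\ge1$ on the unit disc whose Fourier transform is supported in the unit disc. The periodic function $F_r(z):=\sum_{p\in\mathbb Z^2}F((z-p)/r)$ has Fourier coefficients bounded by $Cr^2$, and they vanish at frequencies $|m|>1/r$. We have

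$$n_r\le Y_r:=\sum_{k=1}^KF_r(ka),\qquad \mathbb E\,Y_r\le CKr^2 .$$

For $k,l\le K$ put $j:=\max(k,l)/\gcd(k,l)$. The equation $km=lm'$ has at most $C(rj)^{-2}$ solutions $m,m'\in\mathbb Z^2\setminus\{0\}$ with $|m|,|m'|\le1/r$. So the covariance of $F_r(ka)$ and $F_r(la)$ is at most $Cr^2j^{-2}$. Each value of $j$ arises from at most $2j\cdot K/j=2K$ pairs $(k,l)$. Hence $\operatorname{Var}Y_r\le CKr^2$.

Let $r_i:=2^is^{-1/2}$, and let $i_*\le C\ln s$ be the first index with $r_{i_*}\ge1$. We have $n_{r_0}=0$ except with probability $\pi K/s$. For $1\le i\le i_*$, Chebyshev's inequality gives

$$n_{r_i}\le CKr_i^2+\tfrac1{20}2^{3i/2}$$

except with probability $C2^{-i}K/s$. Outside all these exceptional events,

$$S(a,t)\le\sum_{i=1}^{i_*}4r_i^{-2}n_{r_i}\le CK\ln s+\frac s2\le s,$$

provided that $C_1$ is large enough. □

We call $u:[0,1]^2\to\mathbb R$ *piecewise curved* if the following holds.

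- There is a finite union $\Gamma$ of compact regular $\mathcal C^1$ arcs, containing the boundary of the square, such that $[0,1]^2\setminus\Gamma$ is a finite disjoint union of nonempty open sets $\Omega_i$.
- On $\Omega_i$, the function $u$ agrees with some $u_i\in\mathcal C^2(\mathbb R^2)$, and $\det\nabla^2u_i\ne0$ on $\overline{\Omega_i}$.

Jumps across $\Gamma$ are allowed. Some nondegeneracy is needed, since a constant image cannot be recovered from its rounding. For such a $u$ and a sufficiently small $\varepsilon\in(0,1]$, let

$$\mathcal U:=\{u+w:\ w\in\mathcal C^2(\mathbb R^2),\ |\nabla w|\le2,\ \|\nabla^2w\|\le\varepsilon\}.$$

Each $v\in\mathcal U$ defines an image $U(x):=Nv(x/N)$ with digital version $f$. The *risk* of a map $\mathcal A:\mathbb Z^{\mathbb I}\to\mathbb R^{\mathbb I}$ is

$$\mathcal R_N(\mathcal A):=\sup_{v\in\mathcal U}N^{-2}\|\mathcal A(f)-U\|_2^2 .$$

From now on, constants may depend on $\varphi$, $u$ and $\varepsilon$, and $N$ exceeds such a constant.

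**Theorem 3** *Let $u$ be piecewise curved and $\varepsilon>0$ sufficiently small.*

(i) *Under* H$_{1/N}$*, in particular for* (4)*, the minimizer satisfies $\mathcal R_N(\hat u)\le C\ln N/N$.*

(ii) *Every map $\mathcal A$ satisfies $\mathcal R_N(\mathcal A)\ge c\ln N/N$.*

*Proof* Let $d(x)$ be the $|\cdot|_\infty$-distance from $x$ to $N\Gamma$. We use three facts, which hold uniformly in $v\in\mathcal U$.

(a) There are $G$ and $\kappa_0\ge1$ such that, with $\kappa:=\kappa_0/N$, the image $U$ is $(\kappa,G)$-smooth on $Q_{d(x)-1}(x)$ whenever $d(x)\ge2$.

(b) If $x,y\in N\Omega_i$ and $|x-y|\le cN$, then $c|x-y|\le N|\nabla U(x)-\nabla U(y)|\le C|x-y|$. This follows from the invertibility and uniform continuity of $\nabla^2u_i$ near $\overline{\Omega_i}$, once $\varepsilon$ is small.

(c) For $D\ge1$, at most $CND$ pixels satisfy $d(x)\le D$. At most $C(r+D)D$ of them lie in a given disc of radius $r$. Indeed, $\Gamma$ is a finite union of Lipschitz graphs.

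(i) Let $t_0:=A\sqrt{\ln N/N}$ with a large constant $A$, and let $t_0\le t\le1$. Among the pixels with $d(x)\ge2$, let $\mathcal B_t$ consist of those which violate the first condition in (11). Let $\mathcal B_t'$ consist of those which satisfy it but violate the second one for $d=d(x)-1$. Theorem 1 and (c) give

$$\#\{x:|e[x]|>C_0t\}\le\#\mathcal B_t+\#\mathcal B_t'+CN. \tag{14}$$

*The set $\mathcal B_t$.* Put $s:=t/\kappa$. Suppose that $S(a,t)>s$ and $|a'-a|\le1/N$. For $k\le1/t$ we have

$$\langle ka'\rangle\le\langle ka\rangle+1/(tN)\le\langle ka\rangle+s^{-1/2}.$$

Either $\langle ka\rangle<s^{-1/2}$ for some such $k$, or $\langle ka'\rangle\le2\langle ka\rangle$ for all of them. In both cases $S(a',t)>s/4$.

The discs of radius $1/N$ around the points $\nabla U(x)$, $x\in\mathcal B_t$, therefore lie in the periodic set $\{S(\cdot,t)>s/4\}$. They lie in a bounded region by (a) and have bounded overlap by (b). Since $t\ge t_0$, Lemma 4 applies at the level $s/4$ and gives

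$$\#\mathcal B_t\le\frac{CN^2}{ts}\le\frac{CN}{t^2}. \tag{15}$$

*The set $\mathcal B_t'$.* Put $\ell:=\ln(2/t)$. Let $D\ge2$ be a power of two, and let $x\in\mathcal B'_t$ satisfy $D\le d(x)<2D$. Then $D\le2C_0\ell\sqrt{S(\nabla U(x),t)}$. Together with $S\le t/\kappa$ and (5), this shows that

$$D\le C\ell\sqrt{tN},\qquad \langle k\nabla U(x)\rangle\le\delta_D:=C\ell^{3/2}/D\quad\text{for some }k\le1/t. \tag{16}$$

We count these pixels for fixed $D$ and $k$. If $\delta_D\ge\frac14$, their number is at most $CND\delta_D$ by (c).

Otherwise, cover the $2D$-neighborhood of $N\Gamma$ by squares of side $cN/k$. Since $Dk/N\le C\ell/\sqrt{tN}\le C$, we need at most $Ck$ squares. For small $c$, fact (b) applies on the intersection of a square with a set $N\Omega_i$, and $k\nabla U$ varies there by less than $\frac14$. All pixels counted in this intersection thus have the same integer vector nearest to $k\nabla U(x)$. By (b) they lie in a disc of radius $CN\delta_D/k$, so by (c) there are at most $C(N\delta_D/k+D)D$ of them.

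In both cases the count is at most $C(ND\delta_D+kD^2)$, which is at most $CN\ell^2$ by (16). Summing over $k\le1/t$ and the $O(\ln N)$ values of $D$, we get

$$\#\mathcal B_t'\le CN\ln N\cdot t^{-1}\ln^2(2/t). \tag{17}$$

Since $|e|\le1$, the estimates (14), (15) and (17) imply

$$\|e\|_2^2\le CN^2t_0^2+C\int_{t_0}^1\Big(\frac Nt+N\ln N\,\ln^2\frac2t\Big)dt\le CN\ln N .$$

(ii) Take $v=u$. Choose an open disc $\Delta$ with closure in $\Omega_1$ on which $\nabla u$ is a diffeomorphism, and a closed disc $\Delta'\subset\nabla u(\Delta)$. Put $X:=\mathbb I\cap N\Delta$.

Let $N^{-1/4}\le t\le t_1$ with a small constant $t_1$. The primitive vectors $(p,k)\in\mathbb Z^2\times\mathbb Z$ have positive asymptotic density in the dilates of a convex body. Hence $\Delta'$ contains at least $ct^{-3}$ distinct points $p/k$ with $1\le k\le1/t$. They are $t^2$-separated, so for large $N$ the discs of radius $\sqrt{\kappa t}$ around them are disjoint.

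On such a disc $\langle ka\rangle^2\le\kappa/t$, and thus $\omega_\kappa(a)\ge t$. Its preimage under $\nabla U$ contains a disc in $N\Delta$ of radius $c\sqrt{Nt}$, hence at least $cNt$ pixels. It follows that $\#\{x\in X:\omega_x\ge t\}\ge cN/t^2$, and

$$\sum_{x\in X}\omega_x^2\ge c\int_{N^{-1/4}}^{t_1}\frac Nt\,dt\ge cN\ln N .$$

By Theorem 2 there is an offset $\zeta$ with $\|W_\zeta\|_2^2\ge cN\ln N$. The two images $U+\zeta\pm(\varepsilon/\kappa_0)W_\zeta$ come from elements of $\mathcal U$ and have the same digital version $f$. One of them has distance at least $(\varepsilon/\kappa_0)\|W_\zeta\|_2$ from $\mathcal A(f)$. □

The proof of (ii) explains the logarithm: each dyadic range of denominators contributes the order $1/N$ to the risk.

Theorem 3 also makes precise the sense in which the ordering by $\hat u$ is faithful to $U$.

**Corollary 2** *In the setting of Theorem* 3(i)*, let $T$ be a nondecreasing contrast change with Lipschitz constant $L$. Order the pixels by $\hat u$, breaking ties arbitrarily. Let $g$ be the image obtained by specifying the histogram of $T(U)$ exactly along this order. Then $N^{-2}\|g-T(U)\|_2^2\le CL^2\ln N/N$.*

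*Proof* Let $U^*$ be the rearrangement of the pixel values of $U$ in this order, so that $g=T(U^*)$. The rearrangement inequality gives $\|U^*-\hat u\|_2\le\|U-\hat u\|_2$. Hence $\|U^*-U\|_2\le2\|e\|_2$. □

## 5 Choice of the Data Term

We now show that the usual alternatives miss the optimal rate by a power of $N$. Note that $\psi'$ is concave on $[0,\infty)$ for all functions in (2), with any $\alpha>0$, and for $|t|^p$ with $1<p\le2$.

**Theorem 4** *Let $\mathcal U$ be as in Theorem* 3*.*

(i) *Every affine map $\mathcal A$ satisfies $\mathcal R_N(\mathcal A)\ge cN^{-2/3}$.*

(ii) *If $\psi'$ is concave on $[0,\infty)$, then $\mathcal R_N(\hat u)\ge cN^{-3/4}$ for every $\beta>0$. If moreover $\beta\eta\le\psi'(\frac12)$, then $\mathcal R_N(\hat u)\ge c$. The constants do not depend on $\psi$ and $\beta$, but may depend on $\varphi$.*

*Proof* Let $(\tau,\zeta)$ be uniformly distributed in $[0,1]^2\times[0,1]$, and put

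$$V(y):=Nu(y/N)+\tau\cdot y+\zeta .$$

All random images below come from elements of $\mathcal U$. Their expected mean square errors are therefore lower bounds for the risk.

(i) Let $R:=N^{1/3}$. Take at least $cN^2/R^2$ bumps $W_j(y):=cR^2N^{-1}B((y-x_j)/R)$ with disjoint supports in $[1,N]^2$. Their norms $\|W_j\|_2$ lie between two positive constants. Let $U:=V+\sum_j\varsigma_jW_j$ with independent random signs $\varsigma_j$, and put $q:=U-f$.

Condition on the signs. For pixels $y\ne z$, the pair $(U(y),U(z))$ is uniformly distributed modulo $\mathbb Z^2$. So the $q[y]$ are uncorrelated, with mean zero and variance $\frac1{12}$. Each $q[y]$ still has mean zero if we also condition on $\tau$ or, since $y\neq0$, on $\zeta$. Thus $q$ is uncorrelated with $U$. For $\mathcal A(f)=Af+b$ we obtain, with the Frobenius norm $\|\cdot\|_F$,

$$\begin{aligned}\mathbb E\|Af+b-U\|_2^2&=\mathbb E\|(A-I)U+b\|_2^2+\tfrac1{12}\|A\|_F^2\\&\ge\sum_j\Big(\|AW_j-W_j\|_2^2+\frac{\|AW_j\|_2^2}{12\|W_j\|_2^2}\Big).\end{aligned}$$

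Each summand is at least $c$, so $\mathcal R_N(\mathcal A)\ge cR^{-2}$.

(ii) Put $\chi:=\psi'/\beta$, $\mu:=\chi(\frac12)$ and $\delta:=\mathcal R_N(\hat u)^{1/2}$. We may assume that $\delta$ is below a small constant. By concavity,

$$\mu\min\{1,2r\}\le\chi(r)\le\mu\max\{1,2r\},\qquad r\ge0. \tag{18}$$

Let $\Delta$ and $X$ be as in the proof of Theorem 3.

*Step 1: if $\mu\ge C_2/N$ for a suitable constant $C_2$, then $\delta^2\ge c\min\{1,\mu\}$.*

Let $U:=V$ and $R:=\lceil\Lambda\min\{1,\mu\}^{-1/2}\rceil$, where the constant $\Lambda$ is fixed below. Given $\Lambda$, choose $C_2$ so large that $4\kappa R^2\le\frac1{32}$. For $x\in X$, the event

$$\langle\nabla U(x)\rangle\le\frac1{100R},\qquad U(x)\in\Big[\frac3{16},\frac5{16}\Big]+\mathbb Z$$

has probability at least $cR^{-2}$. On this event, Taylor's formula shows that $f$ is affine on $Q_{2R}(x)$ and that $\frac18\le U-f\le\frac38$ there.

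So $h(f)=0$ at the inner pixels of this square. By (3), $r:=\hat u-f$ satisfies at these pixels

$$\chi(r[y])+\sum_{z\sim y}\sigma_{yz}(r[y]-r[z])=0,\qquad0\le\sigma_{yz}=\sigma_{zy}\le\sup\varphi'' .$$

Multiply by $\theta^2r$, with the cutoff (6) centered at $x$, and use (7). This gives

$$\sum_{Q_R(x)}r\chi(r)\le CR^{-2}\sum_{Q_{2R}(x)}r^2 . \tag{19}$$

Suppose that $\sum_{Q_{2R}(x)}e^2\le R^2/256$. Then the right side of (19) is at most $C$. Also $r\ge\frac1{16}$ at $3R^2$ or more pixels of $Q_R(x)$, so by (18) the left side is at least $c\mu R^2\ge c\Lambda^2$. For large $\Lambda$ this is impossible.

Hence $\mathbb E\sum_{Q_{2R}(x)}e^2\ge c$. Summing over $x\in X$ gives $R^2\delta^2\ge c$, which completes Step 1. If $\beta\eta\le\psi'(\frac12)$, then $\mu\ge\eta>1$, and the second assertion of (ii) follows.

*Step 2: $\mu\,\delta^{2/3}\ge c/N$.*

Fix a smooth $\Theta\ne0$ supported in $\Delta$ with $|\nabla\Theta|\le\frac12$ and $\|\nabla^2\Theta\|\le\varepsilon$. Put $\vartheta[y]:=\Theta(y/N)$ and $U^\pm:=V\pm N\vartheta$. These images have bounded gradients near $N\Delta$. The mean value theorem and summation by parts give

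$$\sum_y\vartheta[y]\big(h(U^+)-h(U^-)\big)[y]\ge cN\,E(\vartheta)\ge cN .$$

So for one of the two signs, $U:=U^\pm$ satisfies $|\mathbb E\sum\vartheta\,h(U)|\ge cN$. Since $\varphi''$ is bounded, summation by parts also gives

$$\Big|\sum\vartheta\,\big(h(\hat u)-h(U)\big)\Big|\le CN^{-1}\|e\|_1\le CN\delta .$$

Each entry of $q:=U-f$ is uniformly distributed in $[-\frac12,\frac12)$, so $\mathbb E\chi(q[y])=0$. As $\delta$ is small, (3) now implies

$$\frac cN\le N^{-2}\sum_y\mathbb E\,\big|\chi(q[y]+e[y])-\chi(q[y])\big| . \tag{20}$$

By (18), $|\chi(q+e)-\chi(q)|\le C\mu(1+|e|)$. The same difference is also at most $C\mu|e|/|q|$. For $|e|>|q|/2$ this follows from the first bound. For $|e|\le|q|/2$ it holds because the slope of $\chi$ on $[|q|/2,\infty)$ is at most $2\mu/|q|$.

Use the first bound where $|q|\le s:=\delta^{2/3}$ and the second one elsewhere. By the Cauchy–Schwarz inequality, the right side of (20) is at most

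$$C\mu\big(s+\delta+\delta s^{-1/2}\big)\le C\mu\,\delta^{2/3}.$$

This completes Step 2.

If $\mu<C_2/N$, Step 2 gives $\delta\ge c$. If $\mu\ge1$, Step 1 gives $\delta\ge c$. In the remaining case $\delta^2\ge c\mu\ge cN^{-1}\delta^{-2/3}$, that is, $\delta^2\ge cN^{-3/4}$. □

## 6 Conclusions and Open Questions

The class of functionals in [1] contains a method which removes quantization noise from piecewise curved images at the best possible order. For this application, the decisive choice is the data term. Every $\varphi$ in (2) gives the optimal rate together with a steep $\psi$, while no $\psi$ in (2) does so for fixed $\varphi$. The results are asymptotic, and we have not tested them numerically.

We do not know whether the logarithm in Corollary 1 can be reduced. The exponent $3/4$ in Theorem 4 is only a lower bound, and we have not studied regularizers whose smoothing parameter varies with $N$.

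Our proofs use the maximum principle of the anisotropic regularizer. The rotation-invariant discrete TV would need a different argument.

For images smoother than $\mathcal C^2$, the linear phases in Lemma 2 would be replaced by polynomial ones. The optimal rates in that setting are left open.
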